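\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem*{ntn}{Notation}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\FR}{\mathcal{F}_R}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\textbf{Identification, Estimation and Inference for Symmetric First-Price Auctions with Low-Regret Bidders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-price auctions with bounded i.i.d.\ private values and risk-neutral bidders, replacing equilibrium by a bound $\varepsilon$ on average regret. Strategies may depend on the past and need not converge. The valuation distribution then lies in an explicit Bregman ball, centered at the distribution obtained by ironing the inverse bidding strategy. The ball is the sharp identified set when, given the past, the bidders in each auction share a continuous bid distribution. For $L$ auctions and a density that is bounded away from zero and has $R$ bounded derivatives, the interior minimax rate under stationary play is $(\varepsilon+\log(L)/L)^{R/(2R+3)}$. It is attained without knowing $\varepsilon$. Given $\varepsilon$, we construct finite-sample confidence bands that are valid under arbitrary dynamics. At equilibrium data their width is of order $(\varepsilon+L^{-1/2})^{R/(2R+3)}$, and no valid band improves on this order uniformly. With vanishing bandwidths, the Guerre--Perrigne--Vuong estimator and its monotone rearrangements can retain a fixed bias however small the regret is.
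\end{abstract}

\section{Introduction}

Structural analysis of auction data usually treats every bid as an exact best response. There are old and new reasons for doubt. \citet{H89} observed that payoffs in first-price auctions are so flat that visible mistakes cost very little. Today many bids are placed by learning algorithms, which come with a bound on regret (e.g., \citealp{KSS24}). Such a bound does not in general force play toward equilibrium \citep{AB24}.

We consider the symmetric independent private values model of \citet[GPV, hereafter]{GPV00}. Its main testable restriction is that the inverse bidding strategy is increasing. The restriction has been imposed by reweighting \citep{HLMPP12} and by convex minorants, or ironing \citep{LW18,PS19}. \citet[MMSX, hereafter]{MMSX19} impose it by smooth rearrangement. They obtain a smaller asymptotic variance for the valuation density and construct a uniform confidence band. Their analysis maintains exact equilibrium, so that a failure of monotonicity can only be sampling error.

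This paper allows the failure to come from the bidders. We keep risk neutrality and i.i.d.\ values on a known bounded interval. We assume only that no fixed bidding function would have earned more than $\varepsilon$ per bidder and auction above what was actually earned, in conditional expectation. There are four results.

First, regret has an exact decomposition into a number determined by the bids, a divergence between the true and the ironed valuation distributions, and the loss from misallocation. The true distribution therefore lies in a ball whose center and radius depend only on the distributions of the two highest bids. This needs no smoothness, stationarity or convergence. If the bidders in each auction share a continuous bid distribution given the past, every point of the ball is consistent with the data (Theorem \ref{t:id}).

Second, suppose that the density is bounded away from zero and has $R$ bounded derivatives. Under stationary play, the minimax rate in the sup-norm on an inner interval is
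\[
\left(\varepsilon+\log(L)/L\right)^{R/(2R+3)},
\]
where $L$ is the number of auctions. Up to the logarithm, regret $\varepsilon$ caps the effective sample size at $1/\varepsilon$. A kernel smoother of the ironed distribution attains this rate without knowing $\varepsilon$ (Theorem \ref{t:rate}).

Third, the way in which monotonicity is imposed matters. There are smooth increasing strategies with arbitrarily small regret under which the GPV pseudo valuations, with vanishing bandwidths, have a bias of fixed size. Rearrangement, smooth or not, leaves a bias of fixed size as well. The bias of the ironed estimator vanishes with the regret (Theorem \ref{t:fail}).

Fourth, for given $\varepsilon$ we construct a confidence set for the distribution and, under the smoothness condition, a confidence band for the density. Both are valid in finite samples under arbitrary dynamics. At equilibrium data the band has width of order
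\[
\left(\varepsilon+L^{-1/2}\right)^{R/(2R+3)},
\]
and no valid band has a smaller order at the equilibrium with uniform values (Theorems \ref{t:set} and \ref{t:band}). Thus, even when regret is zero, protection against nonstationary play halves the GPV exponent.

Regret was introduced as a basis for econometrics by \citet{NST15}. They describe the pairs of a fixed value and a regret level that rationalize one advertiser's bids, and they propose minimizing regret to obtain a point estimate. \citet{HST15} connect no-regret learning to Bayesian coarse correlated equilibrium, and \citet{LM24} use such a connection for set estimation in general games. For a known prior, \citet{AB24} relate deviation gains to a distance between strategies and the equilibrium. Their relation is the closest counterpart to our decomposition, which instead fixes the bids and varies the prior. \citet{AT08} weaken equilibrium to rationalizability, and \citet{STZ17} weaken the informational assumptions. \citet{C12} shows in a single-agent setting that small utility losses produce bounds of square-root width. Under exact equilibrium, see \citet{MMS19} for inference and \citet{CDIZ22} for finite-sample estimation. To our knowledge, the closed-form identified set and the two rates above are new. The ironed estimator itself is essentially that of \citet{PS19}.

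Section \ref{s:model} sets out the model and the estimator. Section \ref{s:id} treats identification, Section \ref{s:rate} rates of convergence, and Section \ref{s:inf} inference. The appendix contains the proofs.

\begin{ntn}
We write $\|f\|_A\coloneqq\sup_{x\in A}|f(x)|$. All CDFs are those of distributions on $[0,1]$, and $F^{-1}$ is the quantile function of $F$. A CDF and its measure are denoted by the same letter. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that do not depend on $L$, on the bandwidth or on the play.
\end{ntn}

\section{The Auction Model and Estimation}\label{s:model}

There are $L\geq2$ auctions, each with $N\geq2$ bidders and no reserve price. Let $m\coloneqq N-1$. The bids $B_{il}$ are observed and the valuations $V_{il}$ are not. A highest bidder wins, with ties resolved by any rule. The payoff $\pi_{il}$ is $V_{il}-B_{il}$ for the winner and zero for the others.

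Let $\Hist_1\subseteq\Hist_2\subseteq\cdots$ be a filtration. The $\sigma$-field $\Hist_l$ contains the bids in the first $l-1$ auctions. It may contain anything else that is determined before the values in auction $l$ are drawn, such as the states of the bidders' algorithms.

\begin{assumption}[\textbf{Data Generating Process}]\label{a:dgp}
Conditionally on $\Hist_l$, the pairs $(V_{il},B_{il})\in[0,1]^2$, $i=1,\dots,N$, are independent, and each $V_{il}$ has the same nonrandom CDF $F$.
\end{assumption}

Strategies may be mixed, non-monotone and different across bidders. Let $G_{il}$ be the CDF of $B_{il}$ given $\Hist_l$. We call play \emph{stationary} if $G_{il}=G_i$ is nonrandom and does not depend on $l$. The average CDFs of the highest rival bid $M_{il}\coloneqq\max_{j\neq i}B_{jl}$ and of the winning bid are
\[
H\coloneqq\frac1{NL}\sum_{i,l}\prod_{j\neq i}G_{jl}
\qquad\text{and}\qquad
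J\coloneqq\frac1L\sum_l\prod_iG_{il}.
\]
The best fixed bid for a bidder with value $v$ earns
\begin{equation}\label{e:U}
U(v)\coloneqq\max_{0\leq b\leq1}\,(v-b)H(b).
\end{equation}
A maximizer exists in $[0,v]$ by upper semicontinuity. The tie rule does not affect this benchmark, because a slightly higher bid wins all ties. Average regret is
\begin{equation}\label{e:reg}
\Reg\coloneqq\int U\dd F-\frac1{NL}\sum_{i,l}\E[\pi_{il}\mid\Hist_l].
\end{equation}
In general $H$, $J$ and $\Reg$ are random, and $\Reg$ can be negative. Our behavioral hypothesis is $\Reg\leq\varepsilon$. It holds if every bidder has average regret at most $\varepsilon$ relative to her own best fixed bidding function. In particular, it holds in every ex ante $\varepsilon$-equilibrium.

If $F$ has a continuous positive density, the equilibrium strategy and payoff are
\begin{equation}\label{e:bne}
s(v)\coloneqq v-\frac{U_F(v)}{F(v)^m},\qquad U_F(v)\coloneqq\int_0^vF(t)^m\dd t.
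\end{equation}
In equilibrium $U=U_F$, so that $F=(U')^{1/m}$. This formula makes sense for any play, since $U$ is always convex, with $U(0)=0$ and right derivative $U'\in[0,1]$. Define the CDF
\begin{equation}\label{e:FH}
F_H(t)\coloneqq U'(t)^{1/m}\quad(0\leq t<1),\qquad F_H(1)\coloneqq1.
\end{equation}

We call $F_H$ the \emph{ironed distribution}. To see why, note that $U$ is the Legendre transform of the expected payment $y\mapsto yH^{-1}(y)$. If $H=G^m$ and $G$ has a positive continuous density $g$, the slope of the expected payment at $y=H(b)$ is the GPV inverse bidding strategy
\[
\xi(b)\coloneqq b+\frac{G(b)}{m\,g(b)}.
\]
The $u$-quantile of $F_H$ is the left slope at $y=u^m$ of the greatest convex minorant of the expected payment, capped at one.

Let $\wh H$ be the empirical CDF of the $M_{il}$, and let $\wh J$ be that of the winning bids. Define $\wh U$ and $\wh F$ by using $\wh H$ in \eqref{e:U} and \eqref{e:FH}. The estimator $\wh F$ has no tuning parameter and uses only the two highest bids in each auction.

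\section{Identification}\label{s:id}

For two CDFs, define the Bregman divergence
\[
D(F_1,F_2)\coloneqq\int_0^1\left\{\frac{F_1^N-F_2^N}{N}-F_2^{m}(F_1-F_2)\right\}\dd t.
\]
When $N=2$, it equals $\frac12\int_0^1(F_1-F_2)^2\dd t$. In general it is comparable to a weighted squared $L^2$ distance (Lemma \ref{l:D}). Let
\[
r_0\coloneqq\int_0^1\left\{F_H^m-\frac mNF_H^N-\frac JN\right\}\dd t,\qquad
\Gamma\coloneqq\frac1N\int_0^1\left(J-H^{N/m}\right)\dd t,
\]
and
\[
\Theta(\varepsilon)\coloneqq\left\{\wt F:\ D(\wt F,F_H)\leq\varepsilon-r_0\right\}.
\]

\begin{thm}\label{t:id}
Under Assumption \ref{a:dgp}, the following statements hold almost surely.

\textup{(a)} Let $W_l$ be the valuation of the winner of auction $l$. Then
\begin{equation}\label{e:identity}
\Reg=r_0+D(F,F_H)+\frac1{NL}\sum_l\E\left[\max_iV_{il}-W_l\,\Big|\,\Hist_l\right].
\end{equation}
In particular, $\Reg\leq\varepsilon$ implies $F\in\Theta(\varepsilon)$.

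\textup{(b)} Suppose that, for each $l$, the CDFs $G_{1l},\dots,G_{Nl}$ are equal and continuous. For every CDF $\wt F$, there are valuations that satisfy Assumption \ref{a:dgp} with $\wt F$ and the same bids, and that give every bidder regret $r_0+D(\wt F,F_H)$. Hence $\Theta(\varepsilon)$ is the sharp identified set.

\textup{(c)} We have $r_0\geq-\Gamma$. Under stationary play, $\Gamma\leq0$ and therefore $r_0\geq0$.
\end{thm}

\begin{rem}
In the setting of part (b), $r_0$ is the smallest regret consistent with the bids, and $F_H$ is the only distribution that attains it. Ironing is thus the minimum-regret estimate in the sense of \citet{NST15}. Under stationary play, $\Theta(0)$ is either $\{F_H\}$ or empty. This recovers point identification as in GPV, with no condition on $F$ beyond its support.
\end{rem}

\begin{rem}
Zero regret does not by itself identify $F$. Let $N=2$ and $G_{1l}=G_{2l}=G_l$, with $G_l$ continuous. Suppose that the pooled bid distribution $H$ is exactly the equilibrium bid distribution of some $F_0$. Then $F_H=F_0$ and $r_0=-\Gamma$, so
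\[
\Theta(\varepsilon)=\left\{\wt F:\ \int_0^1(\wt F-F_0)^2\dd t\leq2\varepsilon+\frac1L\sum_l\int_0^1(G_l-H)^2\dd b\right\}.
\]
When bids move together over time, revenue is lower than under independent draws from $H$. The bidders can lose this saving through mistakes and still have no regret.
\end{rem}

\begin{rem}
Under stationary play with continuous $G_i$, a similar description holds when the valuation distributions differ across bidders. Let $H_i\coloneqq\prod_{j\neq i}G_j$, define $U_i$ by \eqref{e:U} with $H_i$, and put $X_i(a)\coloneqq\int_0^aH_i(G_i^{-1}(u))\dd u$. By the Hardy--Littlewood inequality, the largest value of $\E[V_{il}H_i(B_{il})]$ over couplings with $V_{il}\sim\wt F$ is $\int_0^1\{X_i(1)-X_i(\wt F)\}\dd t$. If bidder $i$ has regret at most $\varepsilon$, her sharp identified set is therefore given by
\[
\int_0^1\left\{U_i'\cdot(1-\wt F)+X_i(\wt F)-X_i(1)\right\}\dd t+\E[B_{il}H_i(B_{il})]\leq\varepsilon .
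\]
\end{rem}

\section{Asymptotic Properties}\label{s:rate}

We turn to the density. Fix a nondegenerate closed interval $I\subset(0,1)$, an integer $R\geq1$ and a constant $\Lambda\geq2$. The smoothness considered by MMSX is $R=2$.

\begin{assumption}[\textbf{Smoothness}]\label{a:smooth}
$F$ belongs to the class $\FR$ of CDFs whose density $f$ is $R$ times continuously differentiable on $[0,1]$, with $f\geq1/\Lambda$ and $|f^{(j)}|\leq\Lambda$ for $0\leq j\leq R$.
\end{assumption}

\begin{assumption}[\textbf{Kernel}]\label{a:kernel}
$K$ is twice continuously differentiable on $\mathbb R$ and vanishes outside $[-1,1]$. It integrates to one, and $\int u^jK(u)\dd u=0$ for $1\leq j<R$.
\end{assumption}

Put $K_h(u)\coloneqq K(u/h)/h$ and
\[
\wh f_h(v)\coloneqq\int K_h(v-t)\dd\wh F(t).
\]
The bandwidth must grow with the regret, which is unknown. Let $h_0$ and $C_0$ be the constants of Lemma \ref{l:fixed}, which depend only on $(N,R,\Lambda,I,K)$. Set $h_j\coloneqq2^{-j}h_0$ for $0\leq j\leq\lceil\log_2L\rceil$. Let $\wh f\coloneqq\wh f_{h_j}$, where $j$ is the largest index such that
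\begin{equation}\label{e:lepski}
\|\wh f_{h_j}-\wh f_{h_k}\|_I\leq2C_0h_k^R\quad\text{for all }k\leq j.
\end{equation}
This is the method of \citet{L90} with the roles of bias and noise exchanged, as in the work of \citet{LG19} on contaminated samples.

\begin{thm}\label{t:rate}
Let Assumption \ref{a:kernel} hold. There are constants $C,c>0$, depending only on $(N,R,\Lambda,I,K)$, with the following properties.

\textup{(a)} Under Assumptions \ref{a:dgp} and \ref{a:smooth}, with probability at least $1-1/L$,
\[
\|\wh f-f\|_I\leq C\left(\Reg-r_0+\frac{\log L}{L}\right)^{R/(2R+3)}.
\]
Under stationary play with $\Reg\leq\varepsilon$, the term $\Reg-r_0$ is at most $\varepsilon$.

\textup{(b)} For all large $L$, all $\varepsilon\in[0,1]$ and every estimator $\wt f$ based on all the bids, there is stationary play satisfying Assumptions \ref{a:dgp} and \ref{a:smooth}, with $\Reg\leq\varepsilon$, such that
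\[
\PP\left[\|\wt f-f\|_I\geq c\left(\varepsilon+\frac{\log L}{L}\right)^{R/(2R+3)}\right]\geq\frac12.
\]
\end{thm}

\begin{rem}
Under stationary play, the GPV rate survives if and only if $\varepsilon=O(\log(L)/L)$. With $R=2$ and $\varepsilon=L^{-1/2}$, the optimal rate is $L^{-1/7}$ in place of $(\log(L)/L)^{2/7}$.
\end{rem}

Next, we compare ironing with rearrangement. The GPV pseudo valuations are $\wh\xi(B_{il})$, where $\wh\xi(b)\coloneqq b+\wh G(b)/(m\wh g(b))$, $\wh G$ is the empirical CDF of the bids and $\wh g$ is a density estimator. Following \citet{DNP06}, MMSX use $\wh s^{-1}(B_{il})$ instead, where
\[
\wh s(t)\coloneqq B_{\min}+\int_{B_{\min}}^{B_{\max}}\wt K_r\left(\frac{t-\wh\xi(b)}{h_r}\right)\dd b,\qquad
\wh s^{-1}(b)\coloneqq\inf\{t:\wh s(t)\geq b\}.
\]
Here $B_{\min}$ and $B_{\max}$ are the extreme bids, and $\wt K_r$ is the integral of a compactly supported probability density. For $h_r=0$ the integrand is read as the indicator of $\wh\xi(b)\leq t$, which gives the non-smooth rearrangement of \citet{CFG09}.

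\begin{thm}\label{t:fail}
Let $F$ be uniform and let $h_r\to0$. Suppose that $\wh g$ is uniformly consistent on inner closed intervals of the support whenever the bids are i.i.d.\ with a density that is smooth and positive there. There is $c_N>0$, depending only on $N$, with the following property. For every $\varepsilon>0$, there is a smooth strictly increasing bidding function such that, when all bidders use it in all auctions, $\Reg\leq\varepsilon$ and, as $L\to\infty$:

\textup{(a)} the fraction of GPV pseudo valuations not exceeding $1/2$ has a probability limit of at least $1/2+c_N$;

\textup{(b)} the corresponding fraction of rearranged pseudo valuations has a probability limit of at most $1/2-c_N$;

\textup{(c)} $D(F,\wh F)\leq\varepsilon+o_p(1)$ and $|\wh F(1/2)-1/2|\lesssim\varepsilon^{1/3}+o_p(1)$.
\end{thm}

\begin{rem}
The condition on $\wh g$ holds for the usual kernel estimators when $h_g\to0$ and $Lh_g/\log L\to\infty$. The theorem does not cover a first-step bandwidth that stays bounded away from zero. Its mechanism is that small ripples in the bid distribution cost the bidders little but make $\xi$ oscillate widely. Rearrangement sorts the oscillating values and so keeps their spread. Ironing averages them.
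\end{rem}

\section{Inference}\label{s:inf}

Fix $\alpha\in(0,1)$ and $\varepsilon\in[0,1]$. Define $\wh r_0$ as $r_0$, with $(\wh F,\wh J)$ in place of $(F_H,J)$. Let
\[
\kappa\coloneqq25\sqrt{\frac{\log(4/\alpha)}{L}},\qquad
\wh\Theta\coloneqq\left\{\wt F:\ D(\wt F,\wh F)\leq\varepsilon+\kappa-\wh r_0\right\}.
\]
The constant 25 is conservative. We call a confidence set \emph{valid} if it contains $F$ with probability at least $1-\alpha$ under every process that satisfies Assumption \ref{a:dgp} and has $\Reg\leq\varepsilon$ almost surely.

\begin{thm}\label{t:set}
\textup{(a)} Under Assumption \ref{a:dgp}, with probability at least $1-\alpha$,
\[
\Theta(\varepsilon)\subseteq\wh\Theta\subseteq\Theta(\varepsilon+2\kappa),\qquad
|\wh r_0-r_0|\leq\kappa,\qquad
D(F,\wh F)\leq\Reg-r_0+2\kappa .
\]
In particular, $\wh\Theta$ is valid.

\textup{(b)} Let $F_0$ have a continuous positive density on $[0,1]$, and let $\PP_0$ be the law of the bids under its equilibrium. For each $\delta>0$ there is $c=c(N,F_0,\delta)\in(0,1]$ with the following property. If
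\[
D(F_1,F_0)\leq\varepsilon+cL^{-1/2},
\]
then some process satisfying Assumption \ref{a:dgp} with $F_1$ has $\Reg\leq\varepsilon$ almost surely, and its law of bids is within total variation distance $\delta$ of $\PP_0$. Hence every valid confidence set contains $F_1$ with $\PP_0$-probability at least $1-\alpha-\delta$.
\end{thm}

Under $\PP_0$ we have $\Theta(\varepsilon)=\{\wt F:D(\wt F,F_0)\leq\varepsilon\}$. The two parts therefore match, apart from the constant that multiplies $L^{-1/2}$.

The confidence set yields an explicit band for the density. Let
\[
\wh\rho\coloneqq\max\{\varepsilon+\kappa-\wh r_0,\ \kappa\},\qquad
\wh h\coloneqq\min\{h_0,\ \wh\rho^{\,1/(2R+3)}\},
\]
\begin{equation}\label{e:omega}
\omega(v,h,\rho)\coloneqq\frac{\Lambda h^R}{R!}\int|u^RK(u)|\dd u
+\left\{\frac{N\rho}{h^3}\left(\frac{\Lambda}{v-h}\right)^{N-2}\int K'(u)^2\dd u\right\}^{1/2},
\end{equation}
and
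\[
CB(v)\coloneqq\left[\wh f_{\wh h}(v)-\omega(v,\wh h,\wh\rho),\ \wh f_{\wh h}(v)+\omega(v,\wh h,\wh\rho)\right],\qquad v\in I.
\]
A band is \emph{valid} if it covers $f$ on all of $I$ with probability at least $1-\alpha$ whenever Assumptions \ref{a:dgp} and \ref{a:smooth} hold and $\Reg\leq\varepsilon$ almost surely. Its width is the supremum over $I$ of the lengths of its intervals.

\begin{thm}\label{t:band}
Let Assumption \ref{a:kernel} hold and let $\delta>0$. There are constants $C,c>0$, depending only on $(N,R,\Lambda,I,K,\alpha,\delta)$, with the following properties.

\textup{(a)} The band $CB$ is valid, and its width is at most $C\wh\rho^{\,R/(2R+3)}$. Under stationary play, its width is at most $C(\varepsilon+L^{-1/2})^{R/(2R+3)}$ with probability at least $1-\alpha$.

\textup{(b)} Under equilibrium play with uniform values, every valid band has width at least $c(\varepsilon+L^{-1/2})^{R/(2R+3)}$ with probability at least $1-2\alpha-\delta$.
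\end{thm}

\begin{rem}
At equilibrium data, $\wh f$ converges at the GPV rate by Theorem \ref{t:rate}, but a valid band cannot certify this accuracy. Fluctuations of strategies of order $L^{-1/4}$ create correlation of order $L^{-1/2}$ among the bids. Such correlation cannot be detected reliably, and it is enough to offset the cost of mistakes of order $L^{-1/4}$.
\end{rem}

\begin{rem}
The bound $\varepsilon$ has to come from outside the bid data, by Theorem \ref{t:id}(b). The data can reject it: if $\Reg\leq\varepsilon$, the event $\wh r_0>\varepsilon+\kappa$ has probability at most $\alpha$. If the bound on regret holds only with probability $1-\alpha'$, the coverage of $\wh\Theta$ and $CB$ is at least $1-\alpha-\alpha'$.
\end{rem}

\section{Conclusion}

In the symmetric private values model, a bound on regret confines the valuation distribution to a ball around the ironed distribution. This gives a reason to impose monotonicity, and to impose it by ironing, that is separate from variance reduction. For smooth densities, it also determines the accuracy lost when exact optimization is dropped, and the further loss in inference when stationarity is dropped. We have not treated correlated values or risk aversion. Nor have we characterized the sharp set when play is both nonstationary and asymmetric, where $\Theta(\varepsilon)$ is an outer bound.

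\appendix
\part*{Appendix}

Throughout, $Z\coloneqq\wh H-H$ and $\nu\coloneqq\log(L)/L$. For any CDF $\wt F$, let
\[
r(\wt F)\coloneqq\int U\dd\wt F+\frac1N\int_0^1(\wt F^N-J)\dd t,
\]
and define $\wh r(\wt F)$ in the same way from $(\wh U,\wh J)$.

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{t:id}]
Since $U(0)=0$, we have $\int U\dd\wt F=\int_0^1F_H^m(1-\wt F)\dd t$. It follows that $r(F_H)=r_0$ and
\begin{equation}\label{e:pyth}
r(\wt F)=r_0+D(\wt F,F_H).
\end{equation}
The payoffs in auction $l$ sum to $W_l-\max_iB_{il}$. By Assumption \ref{a:dgp},
\[
\frac1L\sum_l\E\left[\max_iV_{il}-\max_iB_{il}\,\Big|\,\Hist_l\right]=\int_0^1(J-F^N)\dd t.
\]
Substituting in \eqref{e:reg} shows that $\Reg$ equals $r(F)$ plus the last term of \eqref{e:identity}. That term is nonnegative, which proves part (a).

For part (b), let $G_l$ be the common conditional CDF, and set $\wt V_{il}\coloneqq\wt F^{-1}(G_l(B_{il}))$. Given $\Hist_l$, the variables $G_l(B_{il})$ are independent and uniform. Thus Assumption \ref{a:dgp} holds with $\wt F$. The highest bidder has a highest valuation, so the last term of \eqref{e:identity} vanishes. By symmetry, each bidder's own regret equals the average regret.

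For part (c), let $q$ be the quantile function of the CDF $H^{1/m}$, so that $H(q(u))\geq u^m$. For every $\wt F$,
\[
U(\wt F^{-1}(u))\geq(\wt F^{-1}(u)-q(u))\,u^m.
\]
This follows from \eqref{e:U} if $\wt F^{-1}(u)\geq q(u)$, and from $U\geq0$ otherwise. Integrate over $u$, using the identity $\int_0^1\wt F^{-1}(u)u^m\dd u=N^{-1}\int_0^1(1-\wt F^N)\dd t$ and its analogue for $q$. The result is
\[
\int U\dd\wt F\geq\frac1N\int_0^1(H^{N/m}-\wt F^N)\dd t,
\]
that is, $r(\wt F)\geq-\Gamma$. Take $\wt F=F_H$. Under stationary play, the arithmetic--geometric mean inequality gives $H\geq(\prod_i\prod_{j\neq i}G_j)^{1/N}=J^{m/N}$, and so $\Gamma\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Let $\rho\coloneqq D(F,F_H)$. By Theorem \ref{t:id}(a), $\rho\leq\Reg-r_0$. We work on the event of Lemma \ref{l:fixed}.

Suppose first that $\rho+\nu\leq h_0^{2R+3}$. Let $h_*$ be the smallest grid bandwidth with $h_*^{2R+3}\geq\rho+\nu$. The last grid bandwidth is at most $1/L$ and fails this inequality, so $h_*\leq2(\rho+\nu)^{1/(2R+3)}$. By Lemma \ref{l:fixed} and the triangle inequality, $h_*$ satisfies \eqref{e:lepski}. The selected bandwidth is therefore at most $h_*$, and
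\[
\|\wh f-f\|_I\leq\|\wh f-\wh f_{h_*}\|_I+\|\wh f_{h_*}-f\|_I\leq3C_0h_*^R.
\]
If instead $\rho+\nu>h_0^{2R+3}$, a constant bound suffices. It follows from \eqref{e:lepski} with $k=0$, because $|\wh f_{h_0}|\leq\|K\|_{\mathbb R}/h_0$. The last sentence of part (a) follows from Theorem \ref{t:id}(c).

For part (b), let $F_0$ be uniform. Suppose that $\varepsilon\geq\nu$, and take $F_1$ from Lemma \ref{l:bump} with $\rho=\varepsilon$. The equilibrium bids of $F_0$ have $F_H=F_0$ and $r_0=0$. By Theorem \ref{t:id}(b), the same bids are generated by stationary play with valuations from $F_1$ and regret at most $\varepsilon$. Under one of these two processes, any estimator errs by at least $\|f_1-f_0\|_I/2$ with probability at least $1/2$.

If $\varepsilon<\nu$, the bound is of the type proved by GPV. We give the argument for our class. Let $h\coloneqq\nu^{1/(2R+3)}$, and choose $n\gtrsim1/h$ disjoint intervals $[u_j-h,u_j+h]$ in $I$. Let $\phi\neq0$ be smooth with support in $(-1,1)$. For a small constant $a>0$, put
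\[
q_j(u)\coloneqq\frac mNu+ah^{R+2}\phi\left(\frac{u-u_j}h\right),\qquad
Q_j(u)\coloneqq q_j(u)+\frac{u\,q_j'(u)}m .
\]
The function $Q_j(u)-u$ vanishes outside the $j$th interval, and its derivatives up to order $R+1$ are $O(a)$. Hence $Q_j$ is the quantile function of a member of $\FR$, with density $f_j$, say. Since $(u^mq_j)'=mu^{m-1}Q_j$, its equilibrium bids have quantile function $q_j$. Moreover,
\[
Q_j'(u)=1+\frac um\,ah^R\phi''\left(\frac{u-u_j}h\right)+O(ah^{R+1}).
\]
For large $L$, the $f_j$ are therefore pairwise at distance $\gtrsim ah^R$ on $I$.

The likelihood ratio of one bid, relative to the equilibrium of $F_0$, is $1+O(ah^{R+1})$ on a set of probability $2h$ and is one elsewhere. The Kullback--Leibler divergence of the whole sample is thus $O(a^2Lh^{2R+3})=O(a^2\log L)$. By Fano's inequality, any rule for recovering $j$ has average error probability at least $1-\{O(a^2\log L)+\log2\}/\log n$. As $\log n\gtrsim\log L$, this exceeds $1/2$ for small $a$ and large $L$.
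\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fail}]
Let $\bar b\coloneqq m/N$, so that $s(v)=\bar bv$. For an integer $k\geq1$, put
\[
\gamma(y)\coloneqq1+\tfrac12\cos(2\pi y),\qquad S_k(x)\coloneqq\int_0^x\gamma(ky)\dd y .
\]
Then $S_k$ is a smooth increasing bijection of $[0,1]$ with $S_k'\geq1/2$ and $|S_k(x)-x|\leq1/(4\pi k)$. Let every bidder use $\beta(v)\coloneqq\bar bS_k^{-1}(v)$, so that $B_{il}/\bar b$ has CDF $S_k$. We have
\[
U(v)\leq U_F(v)+\frac m{4\pi k},\qquad (v-\beta(v))v^m\geq U_F(v)-\frac1{4\pi k}.
\]
Thus $\Reg\leq N/(4\pi k)$.

At the bid $\bar bx$, the function $\xi$ takes the value
\[
\xi_k(x)\coloneqq\frac1N\left\{mx+\frac{S_k(x)}{\gamma(kx)}\right\}
=\frac xN\left\{m+\frac1{\gamma(kx)}\right\}+O(1/k).
\]
Let $A_k\coloneqq\{x\in[0,1]:\xi_k(x)\leq1/2\}$, with Lebesgue measure $|A_k|$. Fix $k$ and let $L\to\infty$. The function $\xi_k$ is analytic and nonconstant, so it equals $1/2$ at finitely many points. The estimator $\wh\xi$ is uniformly consistent on inner intervals. It follows that the fraction in (a) converges in probability to $\int_{A_k}\gamma(kx)\dd x$, and that $\wh s(1/2)\to_p\bar b|A_k|$. The fraction in (b) equals $\wh G(\wh s(1/2))$, and so it converges in probability to $S_k(|A_k|)$.

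Now let $k\to\infty$. For uniform $x$, the pair $(x,kx\bmod1)$ converges in law to the uniform distribution on the unit square. The set
\[
\left\{(x,y):\ x\leq\frac{N\gamma(y)}{2(m\gamma(y)+1)}\right\}
\]
has a null boundary, and the threshold for $x$ is below one. The two probability limits therefore tend to
\[
\frac12\int_0^1\frac{N\gamma(y)^2}{m\gamma(y)+1}\dd y
\qquad\text{and}\qquad
\frac12\int_0^1\frac{N\gamma(y)}{m\gamma(y)+1}\dd y .
\]
As functions of $\gamma$, the first integrand is strictly convex and the second is strictly concave. Both equal one at $\gamma=1$, and $\int_0^1\gamma(y)\dd y=1$. By Jensen's inequality, the first limit is above $1/2$ and the second is below. Let $c_N$ be half of the smaller gap, and take $k$ large. This proves (a) and (b).

Theorem \ref{t:id}(c) and Theorem \ref{t:set}(a), proved next, give $D(F,\wh F)\leq\varepsilon+O_p(L^{-1/2})$. Let $z\coloneqq|\wh F(1/2)-1/2|$. By monotonicity, $|\wh F-F|\geq z/2$ on an interval of length $z/2$ within $[1/4,3/4]$. Lemma \ref{l:D}(a) then gives $z^3\lesssim D(F,\wh F)$.
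\end{proof}

\begin{proof}[Proof of Theorem \ref{t:set}]
Let $\eta\coloneqq\kappa/25$. The quantity $\int_0^1(J-\wh J)\dd t$ is the average of the winning bids minus the average of their conditional means. By the Azuma--Hoeffding inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-2L\eta^2}\leq\alpha/2$. Together with Lemma \ref{l:conc}(b), this gives
\[
\sup_{\wt F}|\wh r(\wt F)-r(\wt F)|\leq24\eta+\eta/N\leq\kappa
\]
with probability at least $1-\alpha$. The algebra behind \eqref{e:pyth} also gives $\wh r(\wt F)=\wh r_0+D(\wt F,\wh F)$. Consequently,
\[
\Theta(\varepsilon)=\{r\leq\varepsilon\},\quad
\wh\Theta=\{\wh r\leq\varepsilon+\kappa\},\quad
r_0=\min r,\quad \wh r_0=\min\wh r .
\]
Part (a) follows from these facts and $r(F)\leq\Reg$.

For part (b), let $G_0$ be the equilibrium bid CDF of $F_0$, which is continuous. Fix a smooth $\psi\neq0$ with compact support in $(0,1)$, and set
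\[
T_\tau(u)\coloneqq(u^m+\tau\psi(u))^{1/m}.
\]
For small $|\tau|$ this is a CDF. Its density is $1+\tau\psi_1(u)+O(\tau^2)$, uniformly in $u$, for a bounded function $\psi_1$. Let $G_\pm\coloneqq T_{\pm\tau}\circ G_0$.

Group the auctions in consecutive pairs. In one auction of each pair the bids are i.i.d.\ from $G_+$, and in the other they are i.i.d.\ from $G_-$. The order within each pair is set by an independent fair coin. The coins belong to $\Hist_1$ and are not observed by the econometrician. If $L$ is odd, the last auction uses $G_0$.

For every outcome of the coins, $H=G_0^m$. Hence $U=U_{F_0}$ and $F_H=F_0$. In equilibrium $r_0$ is zero and $J=G_0^N$. Since only $J$ has changed,
\[
r_0=-\frac{2\lfloor L/2\rfloor}{NL}\int_0^1\left\{\frac{G_+^N+G_-^N}2-G_0^N\right\}\dd b
\leq-\frac{\tau^2}{3m^2}\int_0^1\psi(G_0(b))^2\dd b\eqqcolon-c_1\tau^2 .
\]
Here we used $2\lfloor L/2\rfloor/L\geq2/3$ and the fact that $y^{N/m}$ has second derivative at least $N/m^2$ on $(0,1]$. The constant $c_1$ is positive because $G_0$ is continuous. By Theorem \ref{t:id}(b), these bids can be attributed to $F_1$ with regret at most $D(F_1,F_0)-c_1\tau^2$.

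Consider the likelihood ratio, relative to $\PP_0$, of the $2N$ bids in one pair. It is the average of two products whose terms of first order in $\tau$ have opposite signs. It therefore equals $1+O(\tau^2)$ uniformly. The pairs are independent, so the $\chi^2$ divergence of the whole sample is at most $(1+O(\tau^4))^{L/2}-1$. Take $\tau^2=c_2L^{-1/2}$, with $c_2$ so small that this is at most $\delta^2$. The total variation distance is then at most $\delta$, and the claim holds with $c=\min\{c_1c_2,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:band}]
If $F\in\wh\Theta$, then $D(F,\wh F)\leq\wh\rho$. Lemma \ref{l:D}(b) is deterministic and holds for all bandwidths at once, so it gives $f(v)\in CB(v)$ for all $v\in I$. Validity follows from Theorem \ref{t:set}(a).

If $\wh h<h_0$, both terms of \eqref{e:omega} are $O(\wh\rho^{\,R/(2R+3)})$. If $\wh h=h_0$, the same bound holds because $h_0^{2R+3}\leq\wh\rho\leq2+\kappa$, where we used $\wh r_0\geq-1/N$. Under stationary play $r_0\geq0$, so $\wh\rho\leq\varepsilon+2\kappa$ on the event of Theorem \ref{t:set}(a). This proves part (a).

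For part (b), let $F_0$ be uniform and let $c'$ be the constant of Theorem \ref{t:set}(b). Take $F_1\in\FR$ from Lemma \ref{l:bump} with $\rho=\varepsilon+c'L^{-1/2}$. Under $\PP_0$, a valid band covers $f_0$ with probability at least $1-\alpha$. By Theorem \ref{t:set}(b), it covers $f_1$ with probability at least $1-\alpha-\delta$. When it covers both, its width is at least $\|f_1-f_0\|_I$.
\end{proof}

\section{Lemmas}

\begin{lem}\label{l:D}
\textup{(a)} For any CDFs $F_1$ and $F_2$,
\[
\frac1N\int_0^1\max\{F_1,F_2\}^{N-2}(F_1-F_2)^2\dd t\leq D(F_1,F_2)\leq\frac m2\int_0^1\max\{F_1,F_2\}^{N-2}(F_1-F_2)^2\dd t .
\]
\textup{(b)} Under Assumptions \ref{a:smooth} and \ref{a:kernel}, for any CDF $\wt F$ and $0<h<\min\{v,1-v\}$,
\[
\left|\int K_h(v-t)\dd\wt F(t)-f(v)\right|\leq\omega\bigl(v,h,D(F,\wt F)\bigr).
\]
\end{lem}

\begin{proof}
At a point where $F_1=a$ and $F_2=b$, the integrand of $D$ is $\int_b^a(x^m-b^m)\dd x$. The upper bound follows from the mean value theorem. For the lower bound when $a\leq b$, use $b^m-x^m\geq b^{m-1}(b-x)$. When $a>b$, write $x=b+y(a-b)\geq ya$ with $y\in[0,1]$, and use
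\[
x^m-b^m\geq x^{m-1}(x-b)\geq a^{m-1}(a-b)y^m .
\]
Integration gives part (a).

For part (b), Taylor's theorem bounds $|\int K_h(v-t)\dd F(t)-f(v)|$ by the first term of \eqref{e:omega}. Integration by parts gives
\[
\int K_h(v-t)\dd(\wt F-F)(t)=\int K_h'(v-t)(\wt F-F)(t)\dd t .
\]
Apply the Cauchy--Schwarz inequality and part (a), noting that $F\geq(v-h)/\Lambda$ on $[v-h,v+h]$.
\end{proof}

\begin{lem}\label{l:conc}
Let Assumption \ref{a:dgp} hold.

\textup{(a)} For any nonrandom interval $A$, $\lambda\in(0,1]$ and $x>0$,
\[
\PP\left[|Z(A)|>\lambda H(A)+\frac{x}{\lambda L}\right]\leq2e^{-x}.
\]

\textup{(b)} Let $\eta\coloneqq\sqrt{\log(4/\alpha)/L}$. With probability at least $1-\alpha/2$, $\|\wh U-U\|_{[0,1]}\leq24\eta$.
\end{lem}

\begin{proof}
Let $Y_l\in[0,1]$ be the fraction of bidders $i$ with $M_{il}\in A$, and let $p_l\coloneqq\E[Y_l\mid\Hist_l]$. The conditional variance of $Y_l$ is at most $p_l$, and $e^y\leq1+y+y^2$ for $|y|\leq1$. Hence
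\[
\E\left[\exp\{\pm\lambda(Y_l-p_l)-\lambda^2p_l\}\mid\Hist_l\right]\leq1 .
\]
Iterating over $l$ and applying Markov's inequality proves part (a).

For part (b) we use chaining. The measure $H$ is random and may put large mass on short intervals. However, large mass just above a bid makes that bid suboptimal, and this offsets the extra noise.

We may assume $\eta\leq1/24$, since otherwise the claim is trivial. Let $k_0$ be the least integer with $2^{-k_0}\leq\eta$, and let $\lambda_k\coloneqq2^{k/2}\eta$. Then
\[
\sum_{k=1}^{k_0}\lambda_k\leq\frac{\sqrt{2\eta}}{1-2^{-1/2}}<1 .
\]
Apply part (a) to each interval $((j-1)2^{-k},j2^{-k}]\subseteq(0,1]$ of level $k=1,\dots,k_0$, with $\lambda=\lambda_k$ and $x=(k+1)\log(4/\alpha)$. Outside an event of probability at most $\sum_{k\geq1}2^{k+1}(\alpha/4)^{k+1}\leq\alpha/2$, all these intervals satisfy
\begin{equation}\label{e:dyadic}
|Z(A)|\leq\lambda_kH(A)+(k+1)2^{-k/2}\eta .
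\end{equation}

Fix $v\in[0,1]$ and a multiple $b\in(0,1]$ of $2^{-k_0}$. Put $\mu\coloneqq\max\{v-b,0\}$ and $\Delta\coloneqq U(v)-\mu H(b)\geq0$. Let $b_k$ be the least multiple of $2^{-k}$ that is at least $b$. Then $b_0=1$, $b_{k_0}=b$, and $A_k\coloneqq(b_k,b_{k-1}]$ is empty or an interval of level $k$. Since $Z(1)=0$, we have $Z(b)=-\sum_{k=1}^{k_0}Z(A_k)$. Since $b_{k-1}-b\leq2^{1-k}$,
\[
\mu H(A_k)\leq\mu H(b_{k-1})-\mu H(b)\leq U(v)+2^{1-k}-\mu H(b)=\Delta+2^{1-k}.
\]
Combining this with \eqref{e:dyadic},
\[
\mu|Z(b)|\leq\Delta\sum_{k=1}^{k_0}\lambda_k+\eta\sum_{k\geq1}(k+3)2^{-k/2}\leq\Delta+16\eta .
\]
Therefore
\[
U(v)-2\Delta-16\eta\leq\mu\wh H(b)\leq U(v)+16\eta .
\]
Rounding a maximizer up to a positive multiple of $2^{-k_0}$ loses at most $\eta$, for either $H$ or $\wh H$. The right inequality thus gives $\wh U(v)\leq U(v)+17\eta$. The left one, at a grid point with $\Delta\leq\eta$, gives $\wh U(v)\geq U(v)-18\eta$.
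\end{proof}

\begin{lem}\label{l:fixed}
There are $h_0\in(0,1)$ and $C_0>0$, depending only on $(N,R,\Lambda,I,K)$, such that the closed $3h_0$-neighborhood of $I$ lies in $(0,1)$ and the following holds under Assumptions \ref{a:dgp}--\ref{a:kernel}. With probability at least $1-1/L$,
\[
\|\wh f_h-f\|_I\leq C_0h^R\quad\text{for all }h\leq h_0\text{ with }h^{2R+3}\geq D(F,F_H)+\nu .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{l:conc}(a), with $x=5\log L$, to all intervals $A=(b,b']$ with endpoints in the grid $\{0,1/L,\dots,1\}$ and all $\lambda=2^{-j}$, $0\leq j\leq\lceil\log_2L\rceil$. There are at most $L^3$ combinations. Choosing the best $\lambda$ for each interval, we obtain with probability at least $1-1/L$ that
\begin{equation}\label{e:osc}
|Z(A)|\lesssim\sqrt{H(A)\nu}+\nu\quad\text{for all such }A .
\end{equation}
The rest of the proof is deterministic on this event. Taking $A=(b,1]$ gives $|Z(b)|\lesssim\sqrt\nu$ at grid points.

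For each $t$, choose maximizers in $[0,t]$ of $(t-b)H(b)$ and of $(t-b)\wh H(b)$. Round them up to grid points $b_t$ and $\wh b_t$. Rounding loses at most $1/L$, so
\begin{equation}\label{e:sandwich}
(t-b_t)Z(b_t)-1/L\leq\wh U(t)-U(t)\leq(t-\wh b_t)Z(\wh b_t)+1/L .
\end{equation}
In particular, $\|\wh U-U\|_{[0,1]}\lesssim\sqrt\nu$.

Fix a closed interval $I'\subset(0,1)$ that contains $I$ in its interior. On $I'$, both $F$ and $s'=mfU_F/F^N$ lie between positive constants, uniformly over $\FR$. Let $h$ be as in the statement, and put $w\coloneqq h^{(2R+3)/4}\leq h^{5/4}$. We take $h_0$ so small that the $3h_0$-neighborhood of $I$ lies in $I'$ and the steps below apply.

\emph{Step 1: location of the maximizers.} By Lemma \ref{l:D}(a) and the Cauchy--Schwarz inequality,
\[
\|U-U_F\|_{[0,1]}\leq m\int_0^1\max\{F,F_H\}^{m-1}|F-F_H|\dd t\leq m\sqrt{N\,D(F,F_H)} .
\]
Thus $U$ and $\wh U$ are both uniformly within $O(w^2)$ of $U_F$. They are convex, and $U_F'=F^m$ is Lipschitz. Difference quotients with step $\pm w$ show that each of their subgradients at $t\in I'$ equals $F(t)^m+O(w)$. In particular,
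\begin{equation}\label{e:loc}
\|F_H-F\|_{I'}+\|\wh F-F\|_{I'}\lesssim w .
\end{equation}
If $b$ maximizes $(t-b)H(b)$, then $H(b)$ is a subgradient of $U$ at $t$. For $t\in I'$ it follows that
\begin{equation}\label{e:bids}
H(b)=F(t)^m+O(w),\qquad b=t-\frac{U(t)}{H(b)}=s(t)+O(w).
\end{equation}
The same statements hold with $\wh H$ and $\wh U$.

\emph{Step 2: local variation of $\wh U-U$.} Fix $v\in I$, and let $\mathcal B\coloneqq[s(v-2h),s(v+2h)]$. Note that $w+1/L=O(h^{5/4})$. For small $h_0$, \eqref{e:bids} shows that $b_t,\wh b_t\in\mathcal B$ whenever $|t-v|\leq h$. It also shows that the maximizers for $H$ at $v-3h$ and $v+3h$ lie strictly below and strictly above $\mathcal B$, respectively. Hence
\[
H(\mathcal B)\leq F(v+3h)^m-F(v-3h)^m+O(w)\lesssim h .
\]
By \eqref{e:osc}, $Z$ varies by $O(\sqrt{h\nu})$ over the grid points of $\mathcal B$. The factors $t-b_t$ and $t-\wh b_t$ differ from $v-b_v$ by $O(h)$. Therefore \eqref{e:sandwich} yields
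\begin{equation}\label{e:const}
\wh U(t)-U(t)=(v-b_v)Z(b_v)+O(\sqrt{h\nu})\qquad\text{for }|t-v|\leq h .
\end{equation}

\emph{Step 3: smoothing.} Write
\[
\wh f_h(v)-f(v)=\left\{\int K_h(v-t)\dd F_H(t)-f(v)\right\}+\int K_h'(v-t)(\wh F-F_H)(t)\dd t .
\]
The term in braces is $O(h^R)$ by Lemma \ref{l:D}(b). By \eqref{e:loc} and Taylor's theorem, on $I'$,
\[
\wh F-F_H=\frac{\wh U'-U'}{mF^{m-1}}+O(w^2).
\]
Let $\chi(t)\coloneqq K_h'(v-t)/(mF(t)^{m-1})$. This function is continuously differentiable and supported in $[v-h,v+h]$, with $\int\chi'=0$ and $\int|\chi'|\lesssim h^{-2}$. Integration by parts and \eqref{e:const} give
\[
\int K_h'(v-t)(\wh F-F_H)(t)\dd t=-\int\chi'(\wh U-U)\dd t+O(w^2/h)
=O\bigl(\sqrt{\nu/h^3}+h^{R+1/2}\bigr)=O(h^R).
\]
All constants are uniform in $v\in I$.
\end{proof}

\begin{lem}\label{l:bump}
Let $F_0$ be uniform. For every $\rho\in(0,2]$, there is $F_1\in\FR$ with $D(F_1,F_0)\leq\rho$ and $\|f_1-f_0\|_I\gtrsim\rho^{R/(2R+3)}$.
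\end{lem}

\begin{proof}
Fix $t_0\in I$ and a smooth $\phi$ with support in $(-1,1)$ and $\phi'(0)=1$. Let
\[
h\coloneqq\tfrac12\min\{t_0,1-t_0\}\,\rho^{1/(2R+3)},\qquad
F_1(t)\coloneqq t+ah^{R+1}\phi\left(\frac{t-t_0}{h}\right).
\]
The derivatives of $f_1-1$ of orders $0,\dots,R$ are $O(a)$, and Lemma \ref{l:D}(a) gives $D(F_1,F_0)=O(a^2h^{2R+3})$. For a small constant $a>0$, therefore, $F_1\in\FR$ and $D(F_1,F_0)\leq\rho$. Finally, $f_1(t_0)-f_0(t_0)=ah^R$.
\end{proof}

\end{document}
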